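# A short proof of long-run coverage for multi-step online conformal prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang & Hyndman (2024) bound the cumulative coverage error of an online conformal method whose feedback arrives $h$ periods late. Their proof is an induction with $h+1$ cases. We prove the same bound in one paragraph, by examining the single forecast at which the absolute cumulative error is largest. The argument needs no induction or auxiliary lemma, and it treats undercoverage and overcoverage together. The guarantees for quantile tracking and for autocorrelated multi-step conformal prediction follow at once. One boundary tie must be excluded, because the original statement is false if it is allowed.

**Keywords:** Conformal prediction; Delayed feedback; Error integration; Long-run coverage; Maximum principle.

## 1 Introduction

A forecaster watches a series $\{y_t\}_{t\ge1}$ and, at each time $t$, issues a prediction set for $y_{t+h}$. Nothing is assumed about how the series is generated. In the long run, the sets should miss a prescribed proportion $\alpha\in(0,1)$ of their targets. The forecaster may adjust the sets in response to past misses, but learns the outcome of each set only $h$ periods after issuing it.

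Wang & Hyndman (2024) show that this delay does not prevent long-run coverage. Their main theorem (Proposition 3.3 in that paper) concerns a threshold computed from the accumulated coverage error. It states that the number of misses up to time $T$ differs from $\alpha(T-h)$ by at most $c\,g(T-h)+h$, where the sublinear term $c\,g$ is the error level at which the threshold saturates. Their other coverage guarantees (Propositions 3.4 and 3.5) are deduced from it.

We give a simpler proof. If the accumulated error ever exceeded the bound, then the threshold was already saturated $h$ periods before the error peaked. The step into the peak was therefore a step towards zero, which is impossible.

Section 2 reviews earlier arguments, and Section 3 contains the statements and proofs. Section 4 gives examples concerning the hypotheses and the constant. Section 5 compares the proofs.

## 2 Related work

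None of the results in this section is used in our proofs.

### 2.1 Adaptive conformal prediction

**Adaptive conformal prediction** (ACP, Gibbs & Candès 2021) updates a working miscoverage level by $\alpha_{t+1}=\alpha_t+\gamma(\alpha-\mathrm{err}_t)$, where $\mathrm{err}_t$ indicates a miss. Its guarantee rests on their Lemma 4.1, which confines $\alpha_t$ to $[-\gamma,1+\gamma]$. Leaving that interval would require an outward step from a point outside $[0,1]$, and every step from such a point is inward. Our proof ends in the same kind of contradiction. Angelopoulos, Jordan & Tibshirani (2025) study this inward-pointing property in general and call it *restorative*.

### 2.2 Conformal PID control

The **error integrator** of Angelopoulos, Candès & Tibshirani (2023) replaces the linear update by a general saturation function. Their Proposition 2 is the case $h=1$ of the bound studied here, and is proved by induction with two cases. The reductions of quantile tracking and scorecasting to the integrator are also theirs, and we reuse them.

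Wang & Hyndman (2024) extend the bound to every horizon in order to analyse **autocorrelated multi-step conformal prediction** (AcMCP). They check $h$ base cases and pass from $T$ to $T+h$ by splitting the range of the cumulative error into $h+1$ pieces. Within a piece, they work backwards through the outstanding forecasts to determine which must cover.

A later revision (Wang & Hyndman 2026, Proposition 3 and Corollaries 1 and 2) restates the results for scores in an open interval, with more general initial values and baselines. Section 3 covers those statements too. We have not seen the appendix of the revision, so our comparison of proofs refers to the 2024 text.

### 2.3 Delayed feedback

For linear updates, the shortest treatment of delay known to us is the **excursion argument**, used by Tu & Giesecke (2026, Proposition B.15) and Wang, Zhou & Dobriban (2026). One locates the time at which the state last crossed a barrier. All forecasts issued since then push the state back, so the overshoot is charged to the forecasts pending at the crossing. This argument can be adapted to saturation functions, and it is the closest competitor to ours.

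Other approaches expand the squared norm of the iterate (Ding, Gibbs & Tibshirani 2025), or use a different recursion that separates into $h$ copies of ACP (El Halabi & Brandt 2026).

Our device of going to an extremum and looking back by one delay is classical for delay differential equations; see, for example, Wright (1955). We claim only its application to this coverage theorem.

## 3 Multi-step coverage by a maximum principle

### 3.1 Setup

Fix a horizon $h\ge1$ and a level $\alpha\in(0,1)$. All statements are deterministic.

**Scores and errors.** The forecast issued at time $t\ge1$ has a real nonconformity score $s_{t+h|t}$ and a threshold $q_{t+h|t}\in[-\infty,\infty]$. It misses when the score exceeds the threshold. Write

$$
\mathrm{err}_{t+h|t}=\mathbb 1\{s_{t+h|t}>q_{t+h|t}\},
\qquad
E_t=\sum_{i=h+1}^{t}\left(\mathrm{err}_{i|i-h}-\alpha\right),
$$

with $E_t=0$ for every integer $t\le h$.

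**Saturation.** Let $0<b\le\infty$ and $c>0$. Let $g$ be *admissible*, meaning nonnegative and nondecreasing with $g(n)/n\to0$. Saturation functions are maps $r_t:\mathbb R\to[-\infty,\infty]$ such that, for $t>h$,

$$
x\ge c\,g(t-h)\ \Longrightarrow\ r_t(x)\ge b,
\qquad
x\le -c\,g(t-h)\ \Longrightarrow\ r_t(x)\le -b. \tag{1}
$$

**Boundary ties.** For a score in $[-b,b]$, a threshold of at least $b$ always covers. A threshold of at most $-b$ always misses, unless $s_{t+h|t}=q_{t+h|t}=-b$. We call this exception a *boundary tie*. It cannot occur if the scores lie in $(-b,b]$ or if $b=\infty$. The 2024 statement omits this exception, and the open interval in the 2026 revision rules it out. Section 4.1 shows that it cannot be ignored.

### 3.2 Coverage guarantees

We begin with the main theorem.

**Proposition 3.1** (Error integration, Wang & Hyndman 2024)**.** *Let the scores lie in $[-b,b]$, where $0<b\le\infty$, and let $r_t$ satisfy Equation 1 with $g$ admissible. Suppose that $q_{t+h|t}=r_t(E_t)$ for $t>h$, the first $h$ thresholds being arbitrary, and that no boundary tie occurs. Then, for every $T\ge h+1$,*

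$$
\left|\frac1{T-h}\sum_{t=h+1}^{T}\left(\mathrm{err}_{t|t-h}-\alpha\right)\right|\le\frac{c\,g(T-h)+h}{T-h}. \tag{2}
$$

*Consequently, the miscoverage frequency $\frac1{T-h}\sum_{t=h+1}^T\mathrm{err}_{t|t-h}$ tends to $\alpha$.*

*Proof.* Put $B=c\,g(T-h)$, choose $t\le T$ maximizing $|E_t|$, and suppose that $|E_t|>B+h$. Since $E$ moves by at most $1$ per step, $E_{t-h}$ has the same sign as $E_t$, and $|E_{t-h}|>B$. In particular $E_{t-h}\ne0$, so $t-h>h$ and $B\ge c\,g(t-2h)$. Equation 1, applied to $q_{t|t-h}=r_{t-h}(E_{t-h})$, now gives $\mathrm{err}_{t|t-h}=0$ if the common sign is positive and $\mathrm{err}_{t|t-h}=1$ if it is negative. Thus the step $E_t-E_{t-1}=\mathrm{err}_{t|t-h}-\alpha$ has the opposite sign to $E_t$, so $|E_{t-1}|>|E_t|$, contradicting the choice of $t$. Hence $|E_T|\le B+h$, which is Equation 2, and the limit follows from $g(n)/n\to0$. □

*Remark.* Applying the argument to each sign separately gives the sharper bounds

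$$
-B-h\alpha\ \le\ E_T\ \le\ B+h(1-\alpha). \tag{3}
$$

At a maximizer of $E_t$ over $t\le T$, the inequality $E_t>B+h(1-\alpha)$ would force $E_{t-h}>B$, hence $\mathrm{err}_{t|t-h}=0$ and $E_{t-1}>E_t$. At a minimizer, $E_t<-B-h\alpha$ would force $E_{t-h}<-B$, hence $\mathrm{err}_{t|t-h}=1$ and $E_{t-1}<E_t$. Constants of this form appear for linear updates in Wang, Zhou & Dobriban (2026).

The upper bound in Equation 3 does not use the absence of ties. The guarantee against undercoverage therefore holds under exactly the hypotheses printed in 2024.

The next result treats quantile tracking. It allows the closed interval and needs no condition on ties.

**Proposition 3.2** (Quantile tracking)**.** *Let the scores lie in $[-b,b]$ with $0<b<\infty$, and let $\eta>0$. Starting from $q_{2h|h}=q_0\in\mathbb R$, set $q_{t+h|t}=q_{t+h-1|t-1}+\eta(\mathrm{err}_{t|t-h}-\alpha)$ for $t>h$. Then, for every $T\ge h+1$,*

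$$
\left|\frac1{T-h}\sum_{t=h+1}^{T}\left(\mathrm{err}_{t|t-h}-\alpha\right)\right|\le\frac{b+|q_0|+\eta h}{\eta\,(T-h)}.
$$

*Consequently, the miscoverage frequency tends to $\alpha$.*

*Proof.* Summing the updates gives $q_{t+h|t}=q_0+\eta E_t$. For any $b'>b$, the function $r_t(x)=q_0+\eta x$ satisfies Equation 1 with $b'$ in place of $b$, $c=1/\eta$ and $g\equiv b'+|q_0|$. No score equals $-b'$, so Proposition 3.1 applies. Let $b'\downarrow b$. □

Taking $q_0=0$, as Wang & Hyndman (2024) do, gives the bound in their Proposition 3.4.

Their guarantee for AcMCP concerns thresholds of the form

$$
q_{t+h|t}=\hat q_{t+h|t}+r_t(E_t), \tag{4}
$$

where the real baseline $\hat q_{t+h|t}$ collects the quantile tracking term and the forecast of the error.

**Proposition 3.3** (AcMCP)**.** *Let the thresholds follow Equation 4 for $t>h$, where $r_t$ satisfies Equation 1 with $g$ admissible and $0<b\le\infty$. Suppose that $|s_{t+h|t}-\hat q_{t+h|t}|\le b$ for all $t$, and that the tie $s_{t+h|t}=q_{t+h|t}=\hat q_{t+h|t}-b$ never occurs. Then Equation 2 holds for every $T\ge h+1$, and the miscoverage frequency tends to $\alpha$.*

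*Proof.* Subtracting $\hat q_{t+h|t}$ from both the score and the threshold leaves $\mathrm{err}_{t+h|t}$ unchanged. The shifted sequences satisfy the hypotheses of Proposition 3.1. □

The bound on $|s_{t+h|t}-\hat q_{t+h|t}|$ holds when scores and baselines both lie in $[-b/2,b/2]$, which is the setting of their Proposition 3.5.

## 4 Examples

In each example, the stated formula for the threshold is used for all $t\ge1$.

### 4.1 Boundary ties

Take $b=c=1$, $g\equiv1$ and $r_t(x)=\max\{-1,\min\{1,x\}\}$, so that Equation 1 holds. Let $q_{t+h|t}=r_t(E_t)$, and let every score equal $-1$. No threshold falls below $-1$, so every forecast covers. The miscoverage frequency is $0$, and Equation 2 fails for large $T$.

Scores $-1/2$ with baselines $1/2$ give the same failure for Equation 4. Thus the tie conditions cannot be dropped from Propositions 3.1 and 3.3.

### 4.2 Unbounded scores

The 2024 statement for quantile tracking allows $b=\infty$. The finite-sample bound is then vacuous, and the limit can fail. If $q_{t+h|t}=\eta E_t$ and $s_{t+h|t}=\eta t$, every forecast misses because $E_t<t$. This is why Proposition 3.2, like the 2026 revision, takes $b$ finite.

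### 4.3 The delay term

Fix an integer $k\ge1$ and $\varepsilon>0$. Take $b=1$, $g\equiv1$, $c=k(1-\alpha)+\varepsilon$ and $q_{t+h|t}=E_t/c$, and let every score equal $1$. For $t\le k+h$ we have $E_t\le k(1-\alpha)<c$, so the first $k+h$ forecasts all miss. Hence

$$
E_{k+2h}=(k+h)(1-\alpha)=c+h(1-\alpha)-\varepsilon .
$$

The upper bound in Equation 3 is therefore sharp. Letting $\alpha\downarrow0$ shows that the additive term $h$ in Equation 2 cannot be replaced by a smaller constant valid for all $\alpha$.

## 5 Discussion

The earlier proofs establish a bound by following the error through time. Choosing a maximizer removes that work, because the only information needed about the rest of the path is $|E_{t-1}|\le|E_t|$. Table 1 summarizes the difference.

**Table 1:** *Structure of the coverage proofs.*

| Proof | Setting | Main steps | Forecasts whose outcome is deduced |
|---|---|---|---|
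| Angelopoulos, Candès & Tibshirani (2023) | $h=1$, general $r_t$ | Induction with two cases, for each sign | One per inductive step |
| Wang & Hyndman (2024) | All $h$, general $r_t$ | Induction with $h$ base cases, $h+1$ cases and an inner iteration, for each sign | Up to $h$ per inductive step |
| Excursion argument | Delayed linear update | Locate the crossing, separate pending from later forecasts, and sum, for each sign | All those issued during the excursion |
| Proposition 3.1 | All $h$, general $r_t$ | Look back $h$ steps from a maximizer of the absolute error | One in total |

The excursion argument also handles irregular delays, and so does ours. Number the forecasts $n=1,2,\ldots$ in order of issue, and let $S_n$ be the sum of $\mathrm{err}-\alpha$ over the first $n$, with $S_0=0$. Let $A_n$ be the part of that sum already observed when forecast $n$ is issued. Suppose that its threshold is $r_n(A_n)$, with saturation level $c\,g(n)$, and keep the assumptions on scores and ties.

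If at most $h-1$ earlier forecasts are pending at each issue, then $|S_n-A_n|\le h$. The proof of Proposition 3.1, with $S_n$ and $A_n$ in place of $E_t$ and $E_{t-h}$, gives $|S_N|\le c\,g(N)+h$ for every $N\ge1$, whatever the order in which outcomes arrive.
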